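# Exact asymptotic breakdown point of the minimum density power divergence estimator under independent non-homogeneous setups

Claude

*Autonomous unpublished manuscript*

**Abstract.** For independent non-homogeneous (INH) data, Jana, Roy, Basu and Ghosh (2025) bounded the asymptotic breakdown point of the minimum density power divergence functional from below, assuming a correct model and two asymptotic singularity conditions. We replace this bound by an exact formula that needs none of these assumptions and covers arbitrary contamination and the entire boundary of the parameter space. For bounded densities, under an entropy and a separation condition, the estimator has the same breakdown point as the functional. In linear regression we determine the smallest breakdown point over all designs that put mass at most $\gamma$ on any hyperplane. For normal errors it is asymptotic to $\sqrt{2e(1-\gamma)}/(1+\alpha)$ as $\gamma\to1$, where $\alpha$ is the tuning parameter. For designs that charge no hyperplane, we obtain exact values in binary, Poisson and exponential regression.

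## 1 Introduction

Minimum divergence methods fit a parametric model by selecting the model density closest to the data. The density power divergence (DPD) of Basu et al. (1998) is a convenient choice, since it needs no smoothing and trades efficiency for robustness through one tuning parameter $\alpha$. Ghosh and Basu (2013) extended the minimum DPD estimator (MDPDE), and the corresponding functional (MDPDF), to independent non-homogeneous (INH) observations. This setup contains regression with a fixed design.

Global robustness is usually measured by the breakdown point (Hampel, 1971). Basu et al. (1998) found the asymptotic breakdown point (ABP) $\alpha(1+\alpha)^{-3/2}$ in the normal location-scale model. Most later work follows Park and Basu (2004) and derives lower bounds from asymptotic singularity conditions. This route was taken by Ghosh and Basu (2013) for location-type models, by Pyne et al. (2022) for ordinal responses, by Roy et al. (2023, 2026) for wide classes of divergences with identically distributed data, and by Ghosh and Jana (2026) for neural networks. The general INH result, and the work closest to ours, is Theorem 3.1 of Jana et al. (2025).

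That theorem gives only a lower bound, and it restricts the contamination. It also requires *every* model density to become singular to the true one as the parameter approaches the boundary. In a model with linear predictor $x_i'\theta$ and at least two coefficients, this fails along $\theta_0+mv$ whenever $v\perp x_1$. The regression applications in that paper are accordingly confined to a part of the boundary. Its authors leave open a sharper result for Poisson regression, the logistic model, and the passage from the functional to the estimator under lighter conditions.

We obtain the exact ABP in the general INH setup (Theorem 3.1), and we recover the earlier theorem in a sharp form (Proposition 3.2). The exact formula yields equality of the ABPs of the estimator and the functional (Theorem 3.3). In linear regression, the previously excluded part of the boundary changes the answer. Even when the contamination comes from the model family, the ABP can be far below $1/2$, and we find its sharp lower bound in terms of the design (Theorem 4.1). Theorems 4.2 and 4.3 treat discrete and exponential responses.

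Several ingredients have precedents. Theorem 3.1 rests on the game-theoretic fact that an action which is never a best response is dominated by a mixture of actions (Pearce, 1984). Huber (1984) computed the breakdown point of location M-estimators with bounded loss, and the case of known scale and $\gamma=0$ in Theorem 4.1 is the population analogue of his formula. The role of design points on a hyperplane is familiar under replacement contamination (Mizera and Müller, 1999). Valdora and Yohai (2026) give lower bounds for other estimators in generalized linear models by comparing the true parameter with limits at infinity.

**Organization of the paper:** Section 2 fixes the definitions. Section 3 states the general results, and Section 4 treats regression models. Section 5 concludes. The proofs are in Appendices A and B.

## 2 Preliminary concepts

### 2.1 The DPD and the associated estimators

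Fix $\alpha>0$ and write $a=\alpha/(1+\alpha)$ and $M_f=\int f^{1+\alpha}$. For nonnegative $f,g\in L^{1+\alpha}$, the DPD is
$$d_\alpha(g,f)=M_f-\frac1a\int f^\alpha g+\frac1\alpha M_g. \tag{1}$$
It is positive unless $f=g$ almost everywhere. We shall often use (1) in the form
$$\int f^\alpha g-aM_f=(1-a)M_g-a\,d_\alpha(g,f). \tag{2}$$

Let $y_1,\dots,y_n$ be independent, with true distributions $G_i$ and model densities $f_{i,\theta}$. The parameter space $\Theta\subseteq\mathbb R^d$ is locally compact but not compact, and $\theta\to\partial\Theta$ means that $\theta$ leaves every compact subset. Write $M_{i,\theta}=M_{f_{i,\theta}}$ and
$$S_i(\theta,K)=\int f_{i,\theta}^\alpha\,dK-aM_{i,\theta}.$$
The MDPDE maximizes $\widehat Q(\theta)=n^{-1}\sum_iS_i(\theta,\delta_{y_i})$, where $\delta_y$ is the point mass at $y$. Under contamination $\mathbf K=(K_1,\dots,K_n)$ at level $\epsilon$, the MDPDF maximizes
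$$Q(\theta)=Q_{\epsilon,\mathbf K}(\theta)=\frac1n\sum_{i=1}^nS_i\big(\theta,(1-\epsilon)G_i+\epsilon K_i\big). \tag{3}$$

### 2.2 The asymptotic breakdown point

Each $K_i$ ranges over a convex class $\mathcal K_i$ containing $G_i$, for example the class of all distributions. The contamination neighbourhoods therefore grow with $\epsilon$.

A nonempty compact set $C\subset\Theta$ *confines* the MDPDF at level $\epsilon$ if, for every $\mathbf K$, maximizers of $Q$ exist and all lie in $C$. Let $\epsilon_n(C)$ be the supremum of such levels, with $\sup\emptyset=0$. A level is *tolerated* if a single compact set confines the MDPDF at that level for all large $n$. The ABP of the MDPDF is the supremum of the tolerated levels:
$$\epsilon^*=\sup_C\,\liminf_{n\to\infty}\epsilon_n(C). \tag{4}$$
This is definition (4) of Jana et al. (2025), phrased through compact sets and without truncation at $1/2$. Their contaminating sequences are arbitrary, so their inner limit amounts to an infimum over $\mathbf K$.

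For the estimator, let the $y_i$ be drawn from $(1-\epsilon)G_i+\epsilon K_i$. Its ABP $\widehat\epsilon^{\,*}$ is the supremum of the $\epsilon$ for which some compact $C$ has the following property: with probability tending to one, uniformly in $\mathbf K$, maximizers of $\widehat Q$ exist and all lie in $C$.

## 3 Exact breakdown point analysis under the INH setup

We use two assumptions.

**(A1)** For each $i$ and $K\in\mathcal K_i$, the function $S_i(\cdot,K)$ is finite and continuous.

**(A2)** Each $\mathcal K_i$ contains the distributions of the $i$-th model family. For $n\ge n_0$, the first $n$ model distributions determine $\theta$.

The true distributions need not belong to the model, and $M_{i,\theta}$ may be unbounded.

Let $\mathcal P(C)$ denote the probability measures on $C$. For $\pi\in\mathcal P(C)$, put $S_i(\pi,K)=\int S_i(\vartheta,K)\,\pi(d\vartheta)$ and
$$A_n(\theta,\pi)=\frac1n\sum_{i=1}^n\{S_i(\pi,G_i)-S_i(\theta,G_i)\},$$
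$$B_n(\theta,\pi)=\frac1n\sum_{i=1}^n\sup_{K\in\mathcal K_i}\{S_i(\theta,K)-S_i(\pi,K)\}.$$
Thus $A_n$ is the advantage of $\pi$ over $\theta$ on clean data, and $B_n$ is the largest advantage that contamination can give to $\theta$.

**Theorem 3.1.** *Assume (A1) and (A2), and let $n\ge n_0$. For every compact $C$, we have $B_n(\theta,\pi)\in(0,\infty]$ whenever $\theta\notin C$ and $\pi\in\mathcal P(C)$, and*
$$\epsilon_n(C)=\inf_{\theta\notin C}\ \sup_{\pi\in\mathcal P(C)}\ \frac{A_n(\theta,\pi)^+}{A_n(\theta,\pi)^++B_n(\theta,\pi)}. \tag{5}$$
*The ABP is given exactly by substituting (5) in (4).*

The proof is in Appendix A.1. Since (5) holds for each $n$ and $C$, taking $C$ to be a ball around the target also gives the inverse of the maximum bias curve.

We next compare with Theorem 3.1 of Jana et al. (2025). It assumes $g_i=f_{i,\theta_0}$ and four conditions on contaminating densities $k_{i,m}$:

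- (B1) The $k_{i,m}$ become singular to the model, locally uniformly in $\theta$.
- (B2) $\int\min(g_i,f_{i,\theta})\to0$ as $\theta\to\partial\Theta$.
- (B3) $M_{k_{i,m}}$ and $M_{i,\theta}$ are bounded.
- (B4) For $\epsilon<\epsilon_\alpha$, large $n$ and every sequence $\theta_m$ converging to a boundary point,
$$\liminf_m\frac1n\sum_id_\alpha(\epsilon k_{i,m},f_{i,\theta_m})>\frac{\epsilon^{1+\alpha}}{\alpha}\limsup_m\frac1n\sum_iM_{k_{i,m}}+\Big(1-\frac{1-\epsilon}{a}\Big)\frac1n\sum_iM_{g_i}.$$

Its proof shows that, at each large $n$, such a sequence causes no breakdown when $\epsilon<\epsilon_\alpha$. Here we say that $\{\mathbf K_m\}$ *causes no breakdown* if there is a compact $C$ such that $Q_{\epsilon,\mathbf K_m}(\theta)<\sup_CQ_{\epsilon,\mathbf K_m}$ for all $\theta\notin C$ and all large $m$.

**Proposition 3.2.** *Fix $n$, $\epsilon$ and $\{\mathbf K_m\}$, and suppose that $\int f_{i,\theta}^\alpha\,dG_i\to0$ as $\theta\to\partial\Theta$ for each $i\le n$. Put*
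$$U(\vartheta)=\frac1n\sum_i\Big\{(1-\epsilon)\int f_{i,\vartheta}^\alpha\,dG_i-aM_{i,\vartheta}\Big\},$$
$$V=\limsup_{m\to\infty,\ \theta\to\partial\Theta}\ \frac1n\sum_i\Big\{\epsilon\int f_{i,\theta}^\alpha\,dK_{i,m}-aM_{i,\theta}\Big\}.$$

*(a) If $V<\sup U$, the sequence causes no breakdown.*

*(b) If $V>\sup U$ and $\int f_{i,\theta}^\alpha\,dK_{i,m}\to0$ locally uniformly in $\theta$ for each $i$, it causes breakdown.*

*(c) At the model, (B2)–(B4) imply the hypothesis on $G_i$ and the inequality $V<U(\theta_0)$, for $\epsilon<\epsilon_\alpha$ and large $n$.*

The proof is in Appendix A.2. Parts (a) and (c) recover the earlier conclusion without (B1), and part (b) shows that $\sup U$ is the correct threshold. In a smooth model $\nabla U(\theta_0)=-\epsilon a\,n^{-1}\sum_i\nabla M_{i,\theta_0}$, so $\sup U>U(\theta_0)$ whenever this gradient is nonzero.

For the estimator we need two further assumptions.

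**(A3)** The densities $f_{i,\theta}(y)$ are uniformly bounded and continuous in $\theta$. For each $\delta>0$, the set $\{(f_{i,\theta}^\alpha(y_i))_{i\le n}:\theta\in\Theta\}$ is covered by $e^{o(n)}$ sup-norm balls of radius $\delta$, uniformly in $y_1,\dots,y_n$.

**(A4)** For each compact $C$ there are a compact $C'\supseteq C$ and $\Delta>0$ such that $a\,n^{-1}\sum_id_\alpha(f_{i,\theta},f_{i,\vartheta})\ge\Delta$ for all $\vartheta\in C$, $\theta\notin C'$ and large $n$.

**Theorem 3.3.** *Under (A1)–(A4), $\widehat\epsilon^{\,*}=\epsilon^*$.*

The proof is in Appendix A.3. Theorem 3.2 of Jana et al. (2025) gives one inequality, for contamination that is the same for all $i$ and lies in a class compact in total variation. Neither restriction is needed here. Theorem 4.3 shows that the equality can fail for unbounded densities.

## 4 Applications to regression with a fixed design

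From now on $0<\alpha\le1$. The design points $x_i$ lie in a compact set $\mathcal X\subset\mathbb R^p$, and their empirical distributions $P_n$ converge weakly to $P$. We assume that
$$\gamma(P):=\sup_{v\ne0}P(x'v=0)<1.$$
Covariates with a joint density give $\gamma(P)=0$, with or without an intercept. Dummy variables and replicated designs give $\gamma(P)>0$.

### 4.1 Linear regression

Let $y_i$ have model density $\sigma^{-1}f((y-x_i'\beta)/\sigma)$, where $f$ is continuous, even and non-increasing on $[0,\infty)$. Let $F$ be the distribution with density $f$. We assume that the model is correct and, by equivariance, that $(\beta_0,\sigma_0)=(0,1)$.

For now $\Theta=\mathbb R^p\times\Sigma$, where $\Sigma\subset(0,\infty)$ is compact and contains $1$. All $\mathcal K_i$ equal one convex, translation invariant class $\mathcal K$ that contains the model distributions. Define
$$h_\sigma(t,K)=\int f^\alpha\Big(\frac{y-t}{\sigma}\Big)\,dK(y),\qquad W_\sigma=\sup_{K\in\mathcal K}h_\sigma(0,K),$$
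$$s_\epsilon(t,\sigma,K)=\sigma^{-\alpha}\{(1-\epsilon)h_\sigma(t,F)+\epsilon h_\sigma(t,K)-aM_f\},$$
so that $Q(\beta,\sigma)=n^{-1}\sum_is_\epsilon(x_i'\beta,\sigma,K_i)$. Further, let
$$U_\epsilon(\sigma)=\sigma^{-\alpha}\{(1-\epsilon)h_\sigma(0,F)-aM_f\},\qquad V_\epsilon(\sigma)=\sigma^{-\alpha}\{\epsilon W_\sigma-aM_f\},$$
$$\psi_\epsilon(t,\sigma,\pi)=\sup_{K\in\mathcal K}\Big\{s_\epsilon(t,\sigma,K)-\int s_\epsilon(0,\tau,K)\,\pi(d\tau)\Big\},$$
$$\Phi_\gamma(\epsilon)=\sup_{\sigma\in\Sigma}\ \inf_{\pi\in\mathcal P(\Sigma)}\Big\{\gamma\sup_{t\in\mathbb R}\psi_\epsilon(t,\sigma,\pi)+(1-\gamma)\Big(V_\epsilon(\sigma)-\int U_\epsilon\,d\pi\Big)\Big\}. \tag{6}$$

**Theorem 4.1.** *For each $\gamma\in[0,1)$, the function $\Phi_\gamma$ is strictly increasing and has a zero $\underline\epsilon(\gamma)\in(0,1)$.*

*(a) Every design with $\gamma(P)\le\gamma$ has $\widehat\epsilon^{\,*}=\epsilon^*\ge\underline\epsilon(\gamma)$. If $\gamma(P)=0$, then $\epsilon^*=\underline\epsilon(0)$.*

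*(b) Let $p\ge2$ and $\underline\epsilon(\gamma)<\epsilon<1$. There is a design with $\gamma(P)=\gamma$ for which, at every sufficiently large $n$, no compact set confines the MDPDF at level $\epsilon$.*

*Hence, for $p\ge2$, the infimum of the ABP over designs with $\gamma(P)\le\gamma$ is exactly $\underline\epsilon(\gamma)$.*

The proof is in Appendix B.1. The contamination in (b) combines two effects. Moderate errors on the hyperplane bias one coefficient. Leverage magnifies this bias until the clean observations off the hyperplane look like outliers, and remote contamination then captures the fit there.

For normal errors the result is explicit. Put $\kappa=(1+\alpha)^{-1/2}$, $b_\alpha=\alpha(1+\alpha)^{-3/2}$ and
$$D_\rho(\epsilon)=\sup_{t,u\in\mathbb R}\Big\{\epsilon\big(e^{-(u-t)^2/2}-e^{-u^2/2}\big)-(1-\epsilon)\rho\big(1-e^{-\rho^2t^2/2}\big)\Big\}.$$

**Corollary 4.1.1.** *Let $f$ be the standard normal density.*

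*(a) Let $\Sigma=\{1\}$. Take $\rho=\kappa$ if $\mathcal K$ contains all distributions, and $\rho=1$ if $\mathcal K$ consists of the finite mixtures of the $N(\mu,1)$ distributions. Then $\underline\epsilon(\gamma)$ is the solution of*
$$\gamma D_\rho(\epsilon)=(1-\gamma)\{(1-\epsilon)\rho-\epsilon\}. \tag{7}$$
*It equals $\rho/(1+\rho)$ at $\gamma=0$, is smaller for every $\gamma>0$, and is asymptotic to $\rho^2\sqrt{2e(1-\gamma)}$ as $\gamma\to1$.*

*(b) Let $\sigma$ range over $(0,\infty)$, and let $\mathcal K$ contain all distributions. Then $\widehat\epsilon^{\,*}=\epsilon^*\le b_\alpha$. Equality holds if, with $0^0=1$,*
$$\gamma(P)\le\gamma_\alpha:=(1-\alpha)^{-(1-\alpha)/2}\Big(\kappa-\frac{b_\alpha}{1-b_\alpha}\Big).$$
*For $p\ge2$, the infimum of $\epsilon^*$ over designs with $\gamma(P)\le\gamma$ is $\lim_{k\to\infty}\min\{b_\alpha,\underline\epsilon_k(\gamma)\}$, where $\underline\epsilon_k$ corresponds to $\Sigma=[1/k,k]$. This infimum is asymptotic to $\sqrt{2e(1-\gamma)}/(1+\alpha)$ as $\gamma\to1$.*

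The proof is in Appendix B.2.

**Remark 4.1.** The case $\rho=1$ corresponds to the contamination considered in Example 3.1 of Jana et al. (2025), who obtain $1/2$ when all the fitted means diverge. Once the whole boundary is considered, $1/2$ is guaranteed only for $\gamma=0$, and no positive bound holds for all designs.

In (b), $\gamma_\alpha$ is about $0.754$, $0.526$ and $0.160$ at $\alpha=0.25$, $0.5$ and $1$. The constant of Basu et al. (1998) therefore persists for a substantial class of designs.

### 4.2 Binary and Poisson regression

Let $f_{i,\theta}=f_{x_i'\theta}$ for $\theta\in\mathbb R^p$, where the $f_\eta$ are mass functions on a countable set. Suppose that $\eta\mapsto f_\eta$ extends to a continuous injective map from $[-\infty,\infty]$ into $\ell^\infty$, and that each of $f_{\pm\infty}$ is either a point mass or identically zero. This covers the logit and probit models. It also covers Poisson regression with the log link, where $f_{-\infty}=\delta_0$ and $f_{+\infty}=0$.

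The contamination is arbitrary. The true mass functions are $g_i=g_{x_i}$, where $x\mapsto g_x$ is continuous in $\ell^1$. They need not belong to the model.

For a unit vector $v$, let $f_x^v$ be $f_{+\infty}$ if $x'v>0$ and $f_{-\infty}$ otherwise. Put
$$A(v,\vartheta)=\int\{d_\alpha(g_x,f_x^v)-d_\alpha(g_x,f_{x'\vartheta})\}\,dP(x),\qquad B(v,\vartheta)=\int d_\alpha(f_x^v,f_{x'\vartheta})\,dP(x)>0.$$

**Theorem 4.2.** *If $\gamma(P)=0$, then*
$$\widehat\epsilon^{\,*}=\epsilon^*=\inf_{\|v\|=1}\ \sup_{\vartheta\in\mathbb R^p}\ \frac{A(v,\vartheta)^+}{A(v,\vartheta)^++B(v,\vartheta)}. \tag{8}$$

**Corollary 4.2.1.** *Suppose also that the model is correct.*

*(a) We always have $\epsilon^*\ge\alpha/(1+\alpha)$.*

*(b) For binary responses, $\epsilon^*\ge1/2$.*

*(c) For Poisson regression with an intercept and one covariate, the infimum of $\epsilon^*$ over true parameters and designs with $\gamma(P)=0$ equals $\alpha/(1+\alpha)$.*

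The proofs are in Appendices B.3 and B.4.

**Remark 4.2.** For Poisson regression, Jana et al. (2025) consider only sequences along which every mean diverges, and in their example the bound falls to $0.20$ at $\alpha=1$. Along such sequences $Q\to0$ uniformly in $\mathbf K$, while $Q(\theta_0)\ge(1-\epsilon-a)\,n^{-1}\sum_iM_{g_i}$. This type of breakdown therefore requires $\epsilon\ge1/(1+\alpha)\ge1/2$. The breakdown in (c) is of a different type, in which some means tend to zero and the others to infinity.

### 4.3 Exponential regression

Let $y_i$ be exponential with mean $e^{x_i'\theta}$, $\theta\in\mathbb R^p$. Assume that the model is correct, and allow arbitrary contamination on $(0,\infty)$.

**Theorem 4.3.** *If $\gamma(P)=0$, then $\epsilon^*=\alpha/(1+\alpha)^2$. If moreover $x_i=(1,z_i)'$ with distinct $z_i$, then $\widehat\epsilon^{\,*}=0$.*

The proof is in Appendix B.5. The functional breaks down by implosion, through the same mechanism that produces $b_\alpha$ in the normal model. The estimator can be broken by a single response at the edge of the design. Thus the inequality $\widehat\epsilon^{\,*}\ge\epsilon^*$ does not hold for general INH models.

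## 5 Conclusion

We have determined the ABP of the MDPDF for general INH models and given conditions under which the MDPDE shares it. In regression the value depends on the design, and in linear models we have found the sharp form of this dependence.

For discrete or exponential responses with $\gamma(P)>0$, we have only the general formula (5). Our contamination model, like that of Jana et al. (2025), leaves the covariates intact. Also, shrinkage of logistic slopes to zero (Croux et al., 2002) is not breakdown in the sense used here.

## Appendix A: Proofs of the general results

We use the following case of the minimax theorem of Fan (1953). If $X$ is compact and convex, $Y$ is convex, and $\varphi:X\times Y\to\mathbb R$ is affine in each argument and continuous in the first, then $\max_X\inf_Y\varphi=\inf_Y\max_X\varphi$.

### A.1 Proof of Theorem 3.1

Take $K$ to be the model distribution at $\theta$ in each term of $B_n$. By (2) and (A2),
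$$B_n(\theta,\pi)\ge\int\frac an\sum_id_\alpha(f_{i,\theta},f_{i,\vartheta})\,\pi(d\vartheta)>0. \tag{9}$$

Let $0<\epsilon<1$. The function $(\pi,\mathbf K)\mapsto\int Q\,d\pi-Q(\theta)$ is affine in each argument. By (A1), it is continuous in $\pi$ on the weakly compact set $\mathcal P(C)$. Its infimum over $\mathbf K$ can be taken term by term and equals $(1-\epsilon)A_n-\epsilon B_n$. Hence
$$\inf_{\mathbf K}\Big\{\max_CQ-Q(\theta)\Big\}=\max_{\pi\in\mathcal P(C)}\{(1-\epsilon)A_n(\theta,\pi)-\epsilon B_n(\theta,\pi)\}. \tag{10}$$

Let $r$ be the right side of (5). If $\epsilon<r$, then (10) is positive for every $\theta\notin C$, so $C$ confines the MDPDF. If $\epsilon>r$, then for some $\theta\notin C$ we have $(1-\epsilon)A_n-\epsilon B_n<0$ for every $\pi$, including the maximizer in (10). Some $\mathbf K$ therefore gives $Q(\theta)>\max_CQ$, and $C$ does not confine the MDPDF. ∎

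### A.2 Proof of Proposition 3.2

Write $Q_m=Q_{\epsilon,\mathbf K_m}$. By hypothesis, $\limsup Q_m(\theta)=V$ as $m\to\infty$ and $\theta\to\partial\Theta$. Also $Q_m\ge U$ everywhere. Choosing $\vartheta$ with $U(\vartheta)>V$ and a large compact set containing it proves (a). In (b), $\sup_CQ_m\to\sup_CU<V$ for every compact $C$, which proves the claim.

For (c), write $f=f_{i,\theta}$, $g=g_i$ and $\mu=\min(f,g)$. Since $f^\alpha g\le\mu^\alpha g+f^\alpha\mu$, Hölder's inequality gives
$$\int f^\alpha g\le\|\mu\|_{1+\alpha}^\alpha\|g\|_{1+\alpha}+\|f\|_{1+\alpha}^\alpha\|\mu\|_{1+\alpha}.$$
By (B2) and domination by $g$, we have $\|\mu\|_{1+\alpha}\to0$. The right side thus tends to zero by (B3).

Now choose $\theta_m$ converging to a boundary point, such that $V$ is the upper limit along this sequence. We have
$$d_\alpha(\epsilon k,f)=-\frac1a\Big(\epsilon\int f^\alpha k-aM_f\Big)+\frac{\epsilon^{1+\alpha}}\alpha M_k.$$
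Insert this in (B4) and use $\liminf(X_m+Y_m)\le\liminf X_m+\limsup Y_m$. This gives $V<(1-\epsilon-a)\,n^{-1}\sum_iM_{g_i}=U(\theta_0)$. ∎

### A.3 Proof of Theorem 3.3

Let $N_n(\delta)$ be the covering number in (A3). Symmetrization and the maximal inequality for finitely many Rademacher sums (van der Vaart and Wellner, 1996, Sections 2.2–2.3) give
$$E\sup_\theta|\widehat Q-Q|\le2\delta+O\big(\sqrt{\log(2N_n(\delta))/n}\big).$$
These tools need independence only. Hence
$$\sup_{\mathbf K}E\sup_\theta|\widehat Q(\theta)-Q(\theta)|\to0. \tag{11}$$

**Step 1.** Let $0<\epsilon<\epsilon_1<\epsilon^*$. Choose $C$ with $\epsilon_n(C)>\epsilon_1$ for large $n$, and take $C'$ and $\Delta$ from (A4). For $\theta\notin C'$, Theorem 3.1 provides $\pi\in\mathcal P(C)$ with $A_n>0$ and $A_n>\epsilon_1(A_n+B_n)$. By (9), $B_n\ge\Delta$. So (10) gives
$$\max_CQ-Q(\theta)\ge A_n-\epsilon(A_n+B_n)\ge(\epsilon_1-\epsilon)\Delta$$
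for all $\mathbf K$. By (11) and the continuity of $\widehat Q$, the MDPDE exists and lies in $C'$ with probability tending to one, uniformly in $\mathbf K$.

**Step 2.** Let $\epsilon^*<\epsilon_1<\epsilon<1$. Take any compact $C$, with its $C'$ and $\Delta$. For infinitely many $n$ we have $\epsilon_n(C')<\epsilon_1$. For these $n$, some $\theta\notin C'$ satisfies $(1-\epsilon_1)A_n\le\epsilon_1B_n$ for all $\pi\in\mathcal P(C)$. Therefore
$$(1-\epsilon)A_n-\epsilon B_n\le-(\epsilon-\epsilon_1)B_n\le-(\epsilon-\epsilon_1)\Delta.$$
By (10), some $\mathbf K$ gives $Q(\theta)\ge\max_CQ+(\epsilon-\epsilon_1)\Delta/2$. By (11), the probability that $C$ contains a maximizer of $\widehat Q$ tends to zero along these $n$. ∎

## Appendix B: Proofs for the specific regression models

Let the compact sets $C_m$ increase so that every compact subset of $\Theta$ lies in one of them. If $\epsilon$ is not tolerated, there are sample sizes $n_m\to\infty$, contaminations $\mathbf K_m$ and points $\theta_m\notin C_m$ whose objective functions $Q_m$ satisfy
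$$Q_m(\theta_m)\ge\max_{C_m}Q_m. \tag{12}$$

**Lemma B.1.** *If $n_m\to\infty$ and $\|\beta_m\|\to\infty$, then $\limsup_mP_{n_m}(|x'\beta_m|\le R)\le\gamma(P)$ for every $R$.*

*Proof.* Pass to a subsequence that attains the upper limit and satisfies $\beta_m/\|\beta_m\|\to v$. For any $\delta>0$, the set $\{x\in\mathcal X:|x'\beta_m|\le R\}$ eventually lies in the closed set $\{|x'v|\le\delta\}$. Apply the portmanteau theorem and let $\delta\downarrow0$. ∎

**Lemma B.2.** *Assumptions (A1)–(A4) hold in Section 4.1 with compact $\Sigma$, and in Section 4.2.*

*Proof.* In Section 4.2, the bound $\|f_\eta-f_{\eta'}\|_{1+\alpha}^{1+\alpha}\le2\|f_\eta-f_{\eta'}\|_\infty^\alpha$ shows that $M_{f_\eta}$ is continuous on $[-\infty,\infty]$. In both settings, $\theta\mapsto f_{i,\theta}^\alpha-aM_{i,\theta}$ is thus continuous in the sup norm, which gives (A1). Since $\gamma(P)<1$, the design eventually has full rank, which gives (A2).

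For (A3) in Section 4.1, approximate $f^\alpha$ uniformly by a step function with finitely many jump points $c_j$. The $O(n)$ affine functions $y_i-x_i'\beta-c_j\sigma$ of $(\beta,\sigma)$ have $O(n^{p+1})$ joint sign patterns. A finite grid handles the factor $\sigma^{-\alpha}$. In Section 4.2, approximate $\eta\mapsto f_\eta^\alpha$ uniformly by a step function and use the signs of $x_i'\theta-c_j$.

For (A4), fix $C$ and a large $R$. By Lemma B.1, for large $n$ and parameters outside a large compact set, a fraction at least $(1-\gamma(P))/2$ of the linear predictors exceed $R$ in absolute value. Each such index contributes at least a fixed positive divergence. In Section 4.1 this holds because the cross term in (1) tends to zero. In Section 4.2 it follows from continuity and injectivity on $[-\infty,\infty]$. ∎

By Theorem 3.3, it remains to prove Theorems 4.1 and 4.2 for the functional.

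### B.1 Proof of Theorem 4.1

For each $K$, the function $h_\tau(t,K)$ is bounded and continuous, and it tends to zero as $|t|\to\infty$, uniformly in $\tau\in\Sigma$. Also $h_\tau(\cdot,F)$ is even and unimodal, being a convolution of two such functions.

**Step 1: the function $\Phi_\gamma$.** We claim that
$$\lim_{|t|\to\infty}\psi_\epsilon(t,\sigma,\pi)=V_\epsilon(\sigma)-\int U_\epsilon\,d\pi. \tag{13}$$
The upper bound follows from $h_\sigma(t,K)\le W_\sigma$ and $s_\epsilon(0,\tau,K)\ge U_\epsilon(\tau)$. For the lower bound, shift by $t$ a distribution that nearly attains $W_\sigma$.

The function $\psi_\epsilon(t,\sigma,\pi)$ is affine in $\epsilon$. Its slope is uniformly bounded, and it is nonnegative because $F\in\mathcal K$. The right side of (13) is also affine in $\epsilon$, with slope between two positive constants. Thus $\Phi_\gamma$ is continuous and strictly increasing.

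At $\epsilon=0$ take $\pi=\delta_1$. Then $\psi_0\le0$ by (2), so $\Phi_\gamma(0)\le-(1-\gamma)(1-a)M_f<0$. At $\epsilon=1$ take $\sigma=1$. Then (13) and $W_1\ge M_f$ give $\Phi_\gamma(1)\ge(1-a)M_f>0$.

**Step 2: the lower bound.** Suppose that $\Phi_\gamma(\epsilon)<0$ but $\epsilon$ is not tolerated. Take $\theta_m=(\beta_m,\sigma_m)$ as in (12), and pass to a subsequence with $\sigma_m\to\sigma$. Choose $\pi$ for which the expression in braces in (6) is negative at this $\sigma$. Since $s_\epsilon$ is continuous in $\sigma$, uniformly in $(t,K)$, for large $m$ we have
$$0\le Q_m(\theta_m)-\int Q_m(0,\tau)\,\pi(d\tau)\le\int\psi_\epsilon(x'\beta_m,\sigma,\pi)\,dP_{n_m}+o(1).$$
By Lemma B.1 and (13), the upper limit of the right side is at most the expression in braces. This is a contradiction.

**Step 3: equality when $\gamma(P)=0$.** Let $\Phi_0(\epsilon)>0$. There are $\sigma$ and $K$ with
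$$\sigma^{-\alpha}\{\epsilon h_\sigma(0,K)-aM_f\}>\max U_\epsilon.$$
Fix $v\ne0$ and let $K_i$ be $K$ shifted by $nx_i'v$. Then $Q(nv,\sigma)$ is at least the left side. By Lemma B.1, $\limsup_n\max_CQ\le\max U_\epsilon$ for every compact $C$. So $\epsilon$ is not tolerated.

**Step 4: a nearly least favourable design.** Let $\Phi_\gamma(\epsilon)>0$, and choose $\sigma_1$ at which the infimum in (6) is positive. Apply the minimax theorem to $\mathcal P(\Sigma)$ and the finitely supported probability measures on $\mathbb R\times\mathcal K$. It gives finitely many pairs $(t_j,K^j)$ and weights $w_j$ such that the function $q(b,\tau)=\sum_jw_js_\epsilon(bt_j,\tau,K^j)$ satisfies
$$\gamma q(1,\sigma_1)+(1-\gamma)V_\epsilon(\sigma_1)>\max_{\tau\in\Sigma}\{\gamma q(0,\tau)+(1-\gamma)U_\epsilon(\tau)\}.$$
By convexity of $\mathcal K$, we may take the $t_j$ distinct. Put
$$E=\sup_{b\in\mathbb R,\ \tau\in\Sigma}\{\gamma q(b,\tau)+(1-\gamma)V_\epsilon(\tau)\}.$$
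By continuity, there is $\delta>0$ such that
$$\max_{|b|\le\delta,\ \tau\in\Sigma}\{\gamma q(b,\tau)+(1-\gamma)U_\epsilon(\tau)\}<E. \tag{14}$$

Let $\nu_L$ be the uniform distribution on the box $[0,L]\times[1,2]^{p-1}$. Define
$$P=\gamma\sum_jw_j\delta_{(t_j,0,\dots,0)}+(1-\gamma)\nu_L,$$
$$R(\beta,\tau)=\gamma q(\beta_1,\tau)+(1-\gamma)\tau^{-\alpha}\Big\{(1-\epsilon)\int h_\tau(x'\beta,F)\,d\nu_L-aM_f\Big\},$$
where $\beta_1$ is the first coordinate of $\beta$. Then $\gamma(P)=\gamma$.

We claim that $\sup R<E$ for large $L$. On $\{|\beta_1|\le\delta\}$ this follows from (14) and $h_\tau(t,F)\le h_\tau(0,F)$. On $\{|\beta_1|>\delta\}$, integration over the first coordinate of $x$ averages $h_\tau(\cdot,F)$ over an interval of length at least $L\delta$. For large $L$ the integral is therefore at most $\epsilon W_\tau/2$, uniformly in such $\beta$ and in $\tau$. There we have $R\le E-(1-\gamma)\epsilon\inf_\tau\tau^{-\alpha}W_\tau/2$, and the infimum is positive. Fix such an $L$.

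Choose $b$, $\sigma$ and $K\in\mathcal K$ with
$$E':=\gamma q(b,\sigma)+(1-\gamma)\sigma^{-\alpha}\{\epsilon h_\sigma(0,K)-aM_f\}>\sup R.$$
Take a design sequence with $P_n\to P$ for which the frequencies of the atoms converge, and the frequencies of the intersections of the box with slabs converge uniformly. Almost every independent sample from $P$ qualifies, by the Vapnik–Chervonenkis theorem. The upper level sets of $x\mapsto h_\tau(x'\beta,F)$ are slabs, so the averages of these functions over the box converge uniformly in $(\beta,\tau)$.

Put $\beta^{(m)}=(b,m,0,\dots,0)'$. Contaminate the $j$-th atom with $K^j$, and each $x_i$ in the box with $K$ shifted by $x_i'\beta^{(m)}$. These shifts diverge as $m\to\infty$. Hence there are numbers $r_n\to0$, independent of $C$ and $m$, such that
$$\limsup_{m\to\infty}\max_CQ\le\sup R+r_n,\qquad Q(\beta^{(m)},\sigma)\ge E'-r_n.$$
Once $2r_n<E'-\sup R$, no compact $C$ confines the MDPDF. ∎

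### B.2 Proof of Corollary 4.1.1

We drop the common factor $(2\pi)^{-\alpha/2}$. Then $aM_f=b_\alpha=a\kappa$. With $\kappa_\sigma=\sigma/\sqrt{\sigma^2+\alpha}$,
$$h_\sigma\Big(\frac{\sigma t}{\sqrt\alpha},F\Big)=\kappa_\sigma e^{-\kappa_\sigma^2t^2/2},\qquad h_\sigma\Big(\frac{\sigma t}{\sqrt\alpha},\delta_{\sigma u/\sqrt\alpha}\Big)=e^{-(u-t)^2/2}. \tag{15}$$

As $\epsilon\to0$, uniformly for $\rho$ in compact subsets of $(0,1]$,
$$D_\rho(\epsilon)\sim\frac{\epsilon^2}{2e\rho^3}. \tag{16}$$
Indeed, the first term in the definition of $D_\rho$ is at most $\epsilon\min(1,e^{-1/2}|t|)$. The whole expression can therefore be nonnegative only for $t=o(1)$, where it is at most $\epsilon e^{-1/2}|t|-(1+o(1))\rho^3t^2/2$. The resulting bound is attained asymptotically at $t=\epsilon e^{-1/2}\rho^{-3}$ with any $u\to1$.

**Part (a).** For arbitrary contamination, the supremum over $K$ may be taken over point masses, and (15) turns $\Phi_\gamma=0$ into (7). For normal mixtures it may be taken over the $N(\mu,1)$ distributions. Since $h_1(t,N(\mu,1))=\kappa e^{-\alpha\kappa^2(t-\mu)^2/2}$, rescaling gives (7) with $\rho=1$. The function $D_\rho$ is non-decreasing, and by (16) it is positive for $\epsilon>0$. The remaining claims follow from (7) and (16).

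**Part (b), Step 1: localizing the scale.** If $\epsilon>b_\alpha$ and $K_i=\delta_0$, then $Q(0,\sigma)\ge\sigma^{-\alpha}(\epsilon-b_\alpha)\to\infty$ as $\sigma\to0$. The function $\widehat Q$ is likewise unbounded with probability tending to one. So both ABPs are at most $b_\alpha$.

For $\epsilon<b_\alpha$ and all $t$ and $K$,
$$s_\epsilon(t,\sigma,K)\le H_\epsilon(\sigma):=\sigma^{-\alpha}\{(1-\epsilon)\kappa_\sigma+\epsilon-b_\alpha\},$$
while $Q(0,1)\ge U_\epsilon(1)=\kappa(1-\epsilon-a)>0$. The function $H_\epsilon$ tends to $-\infty$ at $0$ and to $0$ at $\infty$. Thus $\Sigma_\epsilon=\{\sigma:H_\epsilon(\sigma)\ge U_\epsilon(1)\}$ is compact and contains $1$. Restricting $\sigma$ to any compact superset of $\Sigma_\epsilon$ leaves the MDPDF at level $\epsilon$ unchanged. As $\epsilon\downarrow0$, these sets decrease to $\Sigma_0$, which is $\{1\}$ by (2).

Fix $\epsilon_1<b_\alpha$ and $0<\delta<\min\{b_\alpha-\epsilon_1,U_{\epsilon_1}(1)\}$. For large $k$,
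$$H_{\epsilon_1}(\sigma)+\delta\sigma^{-\alpha}<U_{\epsilon_1}(1)-\delta\qquad\text{for }\sigma\notin[1/k,k].$$
The sign pattern count in Lemma B.2 holds over all $\sigma>0$. As in (11), $\sup_{\beta,\sigma}\sigma^\alpha|\widehat Q-Q|\le\delta$ with probability tending to one, uniformly in $\mathbf K$. Hence, for every design, restricting $\sigma$ to $[1/k,k]$ changes neither $\min(\epsilon_1,\epsilon^*)$ nor $\min(\epsilon_1,\widehat\epsilon^{\,*})$. Apply Theorem 4.1 and let $\epsilon_1\uparrow b_\alpha$. This gives $\widehat\epsilon^{\,*}=\epsilon^*$ and the formula for the infimum.

**Step 2: small $\gamma$.** Let $\epsilon<b_\alpha$ and $\Sigma=\Sigma_\epsilon$, and take $\pi=\delta_1$ in (6). We have $\psi_\epsilon\le H_\epsilon(\sigma)-U_\epsilon(1)$ and $V_\epsilon<0$. Also $\sup_\sigma\sigma^{-\alpha}\kappa_\sigma=(1-\alpha)^{(1-\alpha)/2}$. Therefore
$$\Phi_\gamma(\epsilon)\le(1-\epsilon)\{\gamma(1-\alpha)^{(1-\alpha)/2}-\kappa\}+b_\alpha.$$
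This is negative for $\gamma\le\gamma_\alpha$, so $\epsilon$ is tolerated.

**Step 3: $\gamma\to1$.** Let $\epsilon=c\sqrt{1-\gamma}$ and $\Sigma=\Sigma_\epsilon$. Taking $\pi=\delta_\sigma$ in (6) gives
$$\Phi_\gamma(\epsilon)\le\sup_{\sigma\in\Sigma}\sigma^{-\alpha}\big[\gamma D_{\kappa_\sigma}(\epsilon)+(1-\gamma)\{\epsilon-(1-\epsilon)\kappa_\sigma\}\big].$$
For a lower bound, take $K=\delta_{1/\sqrt\alpha}$, and let $\sigma$ maximize $\gamma s_\epsilon(0,\cdot,K)+(1-\gamma)U_\epsilon$ on $\Sigma$. For every $\pi$, the expression in braces in (6) is then at least
$$\gamma\sup_t\{s_\epsilon(t,\sigma,K)-s_\epsilon(0,\sigma,K)\}+(1-\gamma)\{V_\epsilon(\sigma)-U_\epsilon(\sigma)\}.$$
This is the expression in the upper bound, with $u$ fixed at $1/\sigma$ in $D_{\kappa_\sigma}$. Since $\Sigma$ shrinks to $\{1\}$, (16) and its proof show that
$$\frac{\Phi_\gamma(\epsilon)}{1-\gamma}\to\frac{c^2}{2e\kappa^3}-\kappa.$$
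The limit changes sign at $c=\sqrt{2e}\,\kappa^2$. By Theorem 4.1, for $\gamma$ near $1$, every design with $\gamma(P)\le\gamma$ tolerates $\epsilon$ if $c$ is smaller, and some such design does not if $c$ is larger. ∎

### B.3 Proof of Theorem 4.2

Put $M_\eta=M_{f_\eta}$ and $s(\eta,y)=f_\eta^\alpha(y)-aM_\eta$. Then
$$\sup_y\{s(\pm\infty,y)-s(\eta,y)\}=a\,d_\alpha(f_{\pm\infty},f_\eta). \tag{17}$$
If $f_{\pm\infty}$ is a point mass, the supremum is attained at its atom. If $f_{\pm\infty}=0$, the sample space is infinite, and the supremum is approached along any sequence $y^{(n)}$ of distinct points. This approach is uniform in $\eta$, because $\{f_\eta\}$ is a compact set of null sequences in $\ell^\infty$.

Fix $\vartheta$. The function
$$\chi(x,\eta)=(1-\epsilon)\sum_y\{s(x'\vartheta,y)-s(\eta,y)\}g_x(y)-\epsilon\sup_y\{s(\eta,y)-s(x'\vartheta,y)\}$$
is continuous on $\mathcal X\times[-\infty,\infty]$. Suppose that $n_m\to\infty$, $\|\theta_m\|\to\infty$ and $\theta_m/\|\theta_m\|\to v$. Then $x'\theta_m\to\pm\infty$ uniformly on $\{x\in\mathcal X:\pm x'v\ge\delta\}$ for each $\delta>0$. Since $P(x'v=0)=0$, weak convergence together with (2) and (17) gives
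$$\int\chi(x,x'\theta_m)\,dP_{n_m}\to a\{(1-\epsilon)A(v,\vartheta)-\epsilon B(v,\vartheta)\}. \tag{18}$$

Let $r$ be the right side of (8). Suppose that some $\epsilon<r$ is not tolerated. Take $\theta_m$ from (12), and pass to a subsequence with $\theta_m/\|\theta_m\|\to v$. Choose $\vartheta$ that makes the limit in (18) positive. The left side of (18) is a lower bound for $Q_m(\vartheta)-Q_m(\theta_m)$, which contradicts (12).

If $\epsilon>r$, choose $v$ that makes the limit negative for every $\vartheta$. Let $K_i$ be $f_{x_i}^v$ if this is a point mass, and $\delta_{y^{(n)}}$ otherwise. These choices attain the supremum in (17) in the limit. So $Q(\vartheta)-Q(nv)$ converges to the right side of (18). By equicontinuity in $\vartheta$, the convergence is uniform on compact sets. Thus $\epsilon$ is not tolerated. ∎

### B.4 Proof of Corollary 4.2.1

For (a) and (b), take $\vartheta=\theta_0$ in (8). Then $A=\int d_\alpha(g_x,f_x^v)\,dP$ and $B=\int d_\alpha(f_x^v,g_x)\,dP$.

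**Part (a).** By the weighted arithmetic-geometric mean inequality,
$$d_\alpha(g,f)-\alpha\,d_\alpha(f,g)=\frac1a\sum_yg^\alpha\{(1-\alpha)g+\alpha f-g^{1-\alpha}f^\alpha\}\ge0.$$
Hence $A\ge\alpha B$.

**Part (b).** Let $g$ be a binary distribution with $g(y_0)=q$. Then $\alpha\{d_\alpha(g,\delta_{y_0})-d_\alpha(\delta_{y_0},g)\}$ equals
$$\varphi(q)=(1+\alpha)(q^\alpha-q)-(1-\alpha)\{1-q^{1+\alpha}-(1-q)^{1+\alpha}\}.$$
We have $\varphi(0)=\varphi(1)=\varphi'(1)=0$ and
$$\varphi''(q)=\alpha(1-\alpha^2)(1-q)\{(1-q)^{\alpha-2}-q^{\alpha-2}\}.$$
So $\varphi$ is convex, and hence nonnegative, on $[1/2,1]$. It is concave on $[0,1/2]$, with nonnegative values at both endpoints. Thus $\varphi\ge0$ and $A\ge B$.

**Part (c).** Fix $\epsilon\in(a,1)$. Let $x=(1,z)'$, where $z$ has density $w\in(0,1/2]$ on $[-1,0]$ and $1-w$ on $(0,1]$. Let $g_x=g$ be Poisson with mean $\lambda$. Take $v=(0,1)'$ and $\vartheta=(c,t)'$, and put
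$$u(\eta)=a(1-M_\eta)-\epsilon\{1-f_\eta^\alpha(0)\},\qquad k(\eta)=\sum_{y\ge1}f_\eta^\alpha(y)g(y).$$

With $\eta=c+tz$, the integrand of $a\{(1-\epsilon)A-\epsilon B\}$ is at most $k(\eta)+u(\eta)$ for $z<0$. For $z>0$ it is at most $k(\eta)+e^{-\lambda}f_\eta^\alpha(0)-aM_\eta$. The ratio $f_\eta^\alpha(0)/M_\eta$ is bounded, since the numerator decays exponentially in the mean $e^\eta$ and the denominator only polynomially. For large $\lambda$ we therefore have
$$a\{(1-\epsilon)A-\epsilon B\}\le J+\int_{-1}^1k(c+tz)\,dz,$$
where
$$J=w\int_0^1u(c-tz)\,dz-\frac a4\int_0^1M_{c+tz}\,dz.$$

Since $M_\eta\ge f_\eta^{1+\alpha}(0)$, we have $u(\eta)\le\min(a,\alpha e^\eta)$. Also $u(\eta)\to a-\epsilon<0$ as $\eta\to\infty$. Hence $I=\int u^+<\infty$, and $u\le-\delta$ on some interval $[\eta_0,\infty)$ with $\delta\in(0,1)$. Put $\ell=(I+1)/\delta$ and $c_0=\eta_0+\ell$.

If $c\ge c_0$, the first integral in $J$ is at most $-\delta$ for $t\le\ell$, and at most $(I-\delta\ell)/t=-1/t$ for $t>\ell$.

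If $c<c_0$, the first integral is at most $\min(a,I/|t|)\le(a+I)/(1+|t|)$. The second is at least $m_0/(1+|t|)$, where $m_0=\inf_{\eta\le c_0+1}M_\eta>0$.

Choose $w<am_0/\{4(a+I)\}$. In both cases $J\le-\delta'/(1+|t|)$, with $\delta'>0$ independent of $c$, $t$ and $\lambda$.

Finally,
$$\int_{-1}^1k(c+tz)\,dz\le\frac{2\|k\|_\infty+\|k\|_1}{1+|t|}.$$
For $y\ge1$, both $\sup_\eta f_\eta^\alpha(y)$ and $\int f_\eta^\alpha(y)\,d\eta=\Gamma(\alpha y)\alpha^{-\alpha y}(y!)^{-\alpha}$ are finite. By Stirling's formula, both tend to zero as $y\to\infty$. So both norms of $k$ tend to zero as $\lambda\to\infty$. For large $\lambda$ we get $(1-\epsilon)A<\epsilon B$ for all $\vartheta$, and (8) gives $\epsilon^*\le\epsilon$. Together with (a), this proves (c). ∎

### B.5 Proof of Theorem 4.3

Put $c_\alpha=\alpha/(1+\alpha)^2$. With $\eta=x_i'\theta$,
$$S_i(\theta,\delta_y)=e^{-\alpha\eta}\{\exp(-\alpha ye^{-\eta})-c_\alpha\}.$$
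On a compact set of parameters, this is bounded uniformly in $i$ and $y$.

Let $\epsilon<c_\alpha$ and $r=\alpha\min_{x\in\mathcal X}e^{x'\theta_0}$. The $i$-th term of $Q$ is at most
$$e^{-\alpha\eta}\{(1+re^{-\eta})^{-1}+\epsilon-c_\alpha\}.$$
This function is bounded above, and its upper limit as $|\eta|\to\infty$ is zero. By Lemma B.1, any sequence as in (12) has $\limsup Q_m(\theta_m)\le0$. But $Q_m(\theta_0)\ge(1-\epsilon-a)\inf_iM_{i,\theta_0}>0$. So no such sequence exists, and $\epsilon$ is tolerated.

Let $\epsilon>c_\alpha$. For large $n$, choose $v$ with $x_j'v<0$ for some $j\le n$. Let every $K_i$ be the point mass at a value $y^{(m)}>0$ so small that $\epsilon\exp(-\alpha y^{(m)}e^{-mx_i'v})\ge(\epsilon+c_\alpha)/2$ for all $i\le n$. Then
$$Q(mv)\ge\frac{\epsilon-c_\alpha}{2n}\,e^{-\alpha mx_j'v}\to\infty.$$
Hence $\epsilon^*=c_\alpha$.

For the estimator, fix $n\ge2$ and $\epsilon>0$. Let $z_j$ be the largest of $z_1,\dots,z_n$. Choose $\theta_m$ with $x_j'\theta_m=-m$ and $x_i'\theta_m\ge0$ for $i\ne j$, and let $K_j=\delta_{e^{-2m}}$. With probability $\epsilon$ we have $y_j=e^{-2m}$, and then
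$$n\widehat Q(\theta_m)\ge e^{\alpha m}\{\exp(-\alpha e^{-m})-c_\alpha\}-nc_\alpha\to\infty.$$
For every compact $C$ and all large $m$, the probability that $C$ contains a maximizer of $\widehat Q$ is thus at most $1-\epsilon$. Therefore $\widehat\epsilon^{\,*}=0$. ∎
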